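# ITERATING AN INCONSISTENT BOOTSTRAP IN NONREGULAR SMOOTH FUNCTION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** At a stationary point of a smooth function of a mean the conventional bootstrap is inconsistent, and the usual cure is to draw small resamples. We ask whether iteration alone can repair it. We answer this, under moment conditions, for models of growing dimension in which the function is locally a polynomial with diffuse coefficients and, beyond degree two, negligible traces. When successive resample sizes are in constant ratio, the limiting coverage of the $k$-level percentile interval tends to its nominal value as $k\to\infty$ if and only if an explicit entire function has no zero in the open right half-plane. Otherwise it oscillates between 0 and 1. With resamples of the full size $n$, iteration succeeds up to degree three and can fail at degree four. With shrinking resamples it can fail at degree two. In the quadratic case with zero gradient, a double bootstrap with sizes $n$ and $2n$ is already asymptotically exact. In any fixed dimension $d$, at a nondegenerate minimum, $k$ full-size levels give an error in the extreme short tail of $\{k/(k+1)\}^{d/2}$ times the nominal one.

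*Key words and phrases:* bootstrap inconsistency, bootstrap iteration, finite differences, high dimension, m out of n bootstrap, smooth function model.

## 1. Introduction

Two devices are commonly used when a bootstrap confidence interval covers badly. If the bootstrap is consistent, its nominal level is calibrated by further, nested, resampling (Beran (1987), Hall and Martin (1988)). If it is inconsistent, the resample size is cut from $n$ to $m=o(n)$ (Bretagnolle (1983), Shao (1994)). A standard case of the second kind is a smooth function of a mean whose gradient vanishes; see Babu (1984) and Chen and Fang (2019).

Cheung, Lee and Young (2005) combined the two devices in that case. They showed that the m out of n percentile limit has coverage error $O(n^{-1/2})$, and that a double bootstrap with three suitably matched resample sizes reduces this to $O(n^{-2/3})$. In their work, small resamples supply consistency and iteration supplies accuracy. We ask whether the first ingredient is needed. If every resample has size of order $n$, so that every level of resampling is inconsistent, does iteration still lead to the right coverage?

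The closest earlier results do not decide this. Cavaliere, Gonçalves, Nielsen and Zanelli (2024) showed that one calibration repairs a bootstrap whose inconsistency comes from a bias. In their problems the second level reproduces the error of the first, whereas here the error changes at every level. Cattaneo, Crump and Jansson (2014) found that the bootstrap triples the variance of an asymptotically normal degenerate quadratic term, which is the first step of the recursion studied below. Koike (2024) treated a high-dimensional double bootstrap where the single bootstrap is consistent. Indefinite iteration has been analysed for bias correction, which is a linear operation, by Jiao and Han (2020) and Schäfer (2024). We know of no corresponding analysis of coverage for an inconsistent bootstrap.

Our main results concern high-dimensional models in which the estimator is an asymptotically normal polynomial in the sample mean. We find the limiting coverage after any number $k$ of levels. For resample sizes in constant ratio, its behaviour as $k\to\infty$ is governed by the complex zeros of a variance function, and there are only two possibilities: convergence to the nominal level, or oscillation between 0 and 1.

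In quadratic models the conventional bootstrap falls on the good side. Its variance inflation of 3 becomes $9/5$, then $189/125$, and decreases to 1, uniformly in the size of the gradient. Shrinking the resamples by any fixed factor at each level destroys this property. In quartic models, iteration can ruin a conventional bootstrap that was almost consistent to begin with.

We also find that the rule $\ell=2m^2/n$ for the second-level size, which Cheung, Lee and Young (2005) derived to remove one term of an expansion valid for $m=o(n)$, has a much wider scope. In high-dimensional quadratic models with zero gradient it gives asymptotically exact coverage for every positive limit of $m/n$, including $m=n$.

Section 2 specifies the model and Section 3 the confidence limits. Section 4 states the results, including two for fixed dimension. Section 5 gives examples and Section 6 some concluding remarks. Proofs are in the Appendix.

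## 2. Problem Setting

Let $\mathcal X=(X_1,\ldots,X_n)$ be a random sample from a $d$-variate distribution $F$ with mean $\mu$ and nonsingular covariance matrix. We estimate $\theta=g(\mu)$ by $\hat\theta=g(\bar X)$. Except in Section 4.3, $d$, $F$ and $g$ may depend on $n$. The procedures below are unaffected by a linear change of coordinates, so we take the covariance matrix to be the identity.

For a tensor $A$, write $\|A\|$ for the square root of the sum of its squared entries. If $A$ is symmetric of order $q$, write $\|A\|_{(l)}$ for its spectral norm as a $d^{\,l}\times d^{\,q-l}$ matrix, and $\mathrm{tr}^lA$ for the tensor obtained by taking the trace over $l$ pairs of indices. Let $\kappa_p$ be the $p$th cumulant tensor of $F$. For a fixed integer $r$ we assume the following as $n\to\infty$.

**(C1)** $F$ has finite moments of all orders, $d=o(n)$, and $\|\kappa_p\|^2=o(n^{p-2})$ for each $p\ge3$.

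**(C2)** There are $\sigma=\sigma_n>0$ and a polynomial $P(z)=\sum_{q=1}^r\langle A_q,z^{\otimes q}\rangle$, with symmetric $A_q$ depending on $n$, such that for every $C>0$

$$\sup_{\|z\|\le Cd^{1/2}}\left|\sigma^{-1}\{g(\mu+n^{-1/2}z)-\theta\}-P(z)\right|\to0 .$$

Moreover $q!\,\|A_q\|^2\to w_q<\infty$, and the $w_q$ are not all zero.

**(C3)** $\|A_q\|_{(l)}\to0$ for $1\le l<q\le r$.

**(C4)** $\|\mathrm{tr}^lA_q\|\to0$ for $3\le q\le r$ and $1\le l\le q/2$.

If the coordinates of $X_1-\mu$ have uniformly bounded moments of each order, (C1) holds when $d=o(n^{1/3})$. If they are also independent, it holds when $d=o(n)$.

Condition (C3) says that the nonlinear terms are diffuse. It is a contraction condition of the kind familiar from normal approximation of polynomials (de Jong (1990), Nualart and Peccati (2005)), and it forces $d\to\infty$ unless $w_2=\cdots=w_r=0$. For $r=2$ it requires that no eigenvalue of the Hessian dominate.

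Condition (C4) is void for $r\le2$. For larger $r$ it is a real restriction, satisfied for instance by multilinear $g$. The bias $\tau=\mathrm{tr}\,A_2$ may be unbounded.

The model enters our limits only through

$$w(t)=\sum_{q=1}^rw_qt^q,\qquad V(t,t')=\frac{w(t')-w(t)}{(t'-t)^2}.$$

The regular case is that of linear $w$, while a vanishing gradient gives $w_1=0$. Every nonzero polynomial $w$ with nonnegative coefficients and $w(0)=0$ occurs. To see this, let the part of $P$ of degree $q$ be $(w_q/N)^{1/2}$ times a sum of $N\to\infty$ products of $q$ variables, using no variable twice.

## 3. Iterated Bootstrap Confidence Limits

Put $\mathcal X_0=\mathcal X$ and $n_0=n$. For $j\ge1$, let $\mathcal X_j$ be a resample of size $n_j$ drawn with replacement from $\mathcal X_{j-1}$, where $n_j/n\to a_j\in(0,\infty)$. Let $\mathcal F_j$ be generated by $\mathcal X_0,\ldots,\mathcal X_j$, with $\mathcal F_{-1}$ trivial. Write $\hat\theta_j$ for $g$ evaluated at the mean of $\mathcal X_j$, and set

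$$\hat\theta_{-1}=\theta,\qquad R_j=n_j(\hat\theta_j-\hat\theta_{j-1}),\qquad \hat G_j(y)=\mathbb P(R_{j+1}\le y\mid\mathcal F_j).$$

The percentile upper limit computed from $\mathcal X_j$, and its successive calibrations, are defined by

$$
\begin{aligned}
I_{1,j}(\alpha)&=\hat\theta_j-n_j^{-1}\hat G_j^{-1}(1-\alpha),\\
\hat\pi_{k,j}(t)&=\mathbb P\{\hat\theta_j\le I_{k,j+1}(t)\mid\mathcal F_j\},\\
I_{k+1,j}(\alpha)&=I_{k,j}\big(\hat\pi_{k,j}^{-1}(\alpha)\big).
\end{aligned}\tag{1}
$$

Here $f^{-1}(\alpha)=\inf\{t:f(t)\ge\alpha\}$, and the limits at levels 0 and 1 are $-\infty$ and $+\infty$. Each $I_{k,j}$ and $\hat\pi_{k,j}$ is nondecreasing. The $k$-level upper confidence limit for $\theta$ is $I_k(\alpha)=I_{k,0}(\alpha)$.

With $n_1=m$ and $n_2=\ell$, the limits $I_1$ and $I_2$ are the non-iterated and the intuitively iterated limits of Cheung, Lee and Young (2005), the latter denoted there by $J^*_{m,\ell}$. Their third limit, $J^\dagger_{m,M,L}$, is $I_1$ with $n_1=m$, calibrated by the function $\hat\pi_{1,0}$ computed with $n_1=M$ and $n_2=L$. The conventional iterated bootstrap has $n_j=n$ for all $j$.

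## 4. Theory

### 4.1. A fixed number of levels

Put $a_0=1$, $t_{-1}=0$, $t_j=\sum_{i=0}^ja_i^{-1}$ and $\psi_j=V(t_{j-1},t_j)>0$. Let $z_\alpha=\Phi^{-1}(\alpha)$. Our first result shows that the root is asymptotically normal at every level, with a common centre but a changing variance.

**Lemma 1.** *Assume* (C1)–(C4), *and let $Y_j=R_j/(n\sigma)-\tau$. For each $j\ge0$,*

$$\sup_y\big|\mathbb P(Y_j\le y\mid\mathcal F_{j-1})-\Phi(y\psi_j^{-1/2})\big|\to0\quad\text{in probability.}$$

**Proposition 1.** *Assume* (C1)–(C4) *and let $\alpha\in(0,1)$.*

(i) *For each $k\ge1$, $\mathbb P\{\theta\le I_k(\alpha)\}\to\Phi(z_\alpha\Pi_k^{1/2})$, where*

$$\log\Pi_k=-\sum_{j=0}^k(-1)^j\binom kj\log\psi_j.\tag{2}$$

(ii) *If $m/n\to a$, $M/n\to b$ and $L/M\to c$, with $a,b,c\in(0,\infty)$, then $J^\dagger_{m,M,L}(\alpha)$ has limiting coverage $\Phi(z_\alpha\Pi_\dagger^{1/2})$, where*

$$\Pi_\dagger=\frac{V(1,1+a^{-1})\,V(1,1+b^{-1})}{V(0,1)\,V\big(1+b^{-1},\,1+b^{-1}+(bc)^{-1}\big)}.$$

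An equal-tailed interval is therefore asymptotically conservative if $\Pi_k>1$, and undercovers if $\Pi_k<1$. When $r=2$ and $w_2>0$ we call the model *quadratic*, and measure the size of the gradient by $\lambda=w_1/w_2$.

**Corollary 1.** *Under the conditions of Proposition* 1, *let the model be quadratic.*

(i) *If $\lambda=0$, then $\Pi_\dagger=1$ if and only if $c(1+b)=a+b+2ab$. In particular, $J^*_{m,\ell}$ has asymptotically exact coverage at all levels if and only if $\ell\sim2m^2/n$.*

(ii) *No choice of $k$ and of the limiting size ratios makes $\Pi_k$ or $\Pi_\dagger$ equal to* 1 *for all $\lambda\ge0$.*

By (i), consistency of the individual levels is not needed for exact coverage. By (ii), exactness for gradients of all sizes can be reached by these schemes only as $k\to\infty$.

### 4.2. Indefinite iteration

Suppose now that each resample is asymptotically $a$ times as large as its parent, so that $a_j=a^j$. Define

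$$t(x)=\begin{cases}(a^{-x}-a)/(1-a),&a\ne1,\\ x+1,&a=1,\end{cases}\qquad \psi(x)=a^{2x}\{w(t(x))-w(t(x-1))\}.$$

Then $\psi$ is entire, it is positive on $[0,\infty)$, and $\psi(j)=\psi_j$. For $a=1$ it is the polynomial $w(x+1)-w(x)$. For $a\ne1$ it is $a^{2x}$ times a polynomial in $a^{-x}$, so its zeros form finitely many vertical arithmetic progressions. Let $\rho$ be the largest real part of a zero of $\psi$, with $\rho=-\infty$ if there are no zeros.

**Proposition 2.** *Assume* (C1)–(C4) *and $a_j=a^j$. If $\psi$ has no zeros, then $\Pi_k=1$ for $k\ge2$. Otherwise, as $k\to\infty$,*

$$\log\Pi_k=\frac{k^\rho}{\log k}\Big\{\sum_{\psi(\zeta)=0,\ \mathrm{Re}\,\zeta=\rho}\Gamma(-\zeta)\,k^{\,i\,\mathrm{Im}\,\zeta}+o(1)\Big\},\tag{3}$$

*zeros being counted with multiplicity. Consequently, for $0<\alpha<1/2$, the limiting coverage of $[I_k(\alpha),I_k(1-\alpha)]$*

(i) *tends to $1-2\alpha$ as $k\to\infty$, if $\rho\le0$;*

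(ii) *has lower limit* 0 *and upper limit* 1 *as $k\to\infty$, if $\rho>0$.*

**Corollary 2.** *Under the conditions of Proposition* 2, *let the model be quadratic.*

(i) *If $a\ge1$, then $\Pi_k$ decreases to* 1 *for every $\lambda$, and for each $k$ it is largest at $\lambda=0$. For $a=1$,*

$$\log\Pi_k=\int_0^\infty e^{-(1+\lambda)s/2}(1-e^{-s})^k\,\frac{ds}{s},\tag{4}$$

*and at $\lambda=0$ this is asymptotic to $(\pi/k)^{1/2}/\log k$.*

(ii) *If $a<1$, then $\Pi_k\to1$ if and only if $\lambda\le(1+3a)/(1-a)$.*

**Corollary 3.** *Assume the conditions of Proposition* 2.

(i) *If $a=1$ and $r\le3$, then $\rho\le-1/2$, so that $\Pi_k\to1$.*

(ii) *If $a=1$, $r=4$ and $w_4>0$, then $\Pi_k\to1$ if and only if*

$$4w_4(w_1+w_2+w_3+w_4)\le(6w_4+3w_3)(4w_4+3w_3+2w_2).$$

(iii) *If $w(t)=w_rt^r$ with $r\ge2$, then $\Pi_k\to1$ if and only if $4\sin^2(\pi/r)\ge1-a^{-1}$. For $a=1$, all zeros of $\psi$ lie on the line $\mathrm{Re}\,x=-1/2$.*

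Corollaries 2(ii) and 3(iii) single out the conventional resample size. The ratio $a=1$ is the only one for which iteration succeeds both in every quadratic model and in every model with homogeneous $w$.

The results may be understood as follows. The successive resample means behave like a Brownian motion observed at times $t_0,t_1,\ldots$, and a term of degree $q$ accumulates variance in proportion to $t^q$. The interval needs the variance $\psi_0$, but resampling reveals only $\psi_1,\psi_2,\ldots$. By (2), $k$ levels replace $\log\psi_0$ by the value at 0 of the polynomial which interpolates $\log\psi$ at $1,\ldots,k$. Iteration is thus an implicit extrapolation, and it is defeated by singularities of $\log\psi$ in the right half-plane.

### 4.3. Fixed dimension

We now turn to the setting of Cheung, Lee and Young (2005), and assume the following.

**(F)** $d$, $F$ and $g$ are fixed, $F$ has finite moments of all orders, $g$ is twice continuously differentiable near $\mu$, $\nabla g(\mu)=0$ and $\nabla^2g(\mu)\ne0$.

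Proposition 1 remains approximately true when no eigenvalue of the Hessian dominates.

**Corollary 4.** *Fix $k$, $\alpha$, the resample sizes as functions of $n$, and $\epsilon>0$. Let $\Pi_k$ be given by* (2) *with $w(t)=t^2$. There is $\delta>0$ such that every model satisfying* (F) *and $\|\nabla^2g(\mu)\|_{(1)}\le\delta\|\nabla^2g(\mu)\|$ has*

$$\limsup_{n\to\infty}\big|\mathbb P\{\theta\le I_k(\alpha)\}-\Phi(z_\alpha\Pi_k^{1/2})\big|\le\epsilon.$$

For an arbitrary positive definite Hessian we can describe the short tail of the root, which determines upper limits of high nominal level.

**Proposition 3.** *Assume* (F), *with $\nabla^2g(\mu)$ positive definite, and let $n_j=n$ for all $j$. For each $k\ge1$, the lower and upper limits as $n\to\infty$ of*

$$\beta^{-1}\,\mathbb P\{\theta>I_k(1-\beta)\}$$

*both converge to $\{k/(k+1)\}^{d/2}$ as $\beta\to0$.*

So in every fixed dimension no finite number of conventional iterations gives correct coverage at all levels. In the extreme short tail the error is on the conservative side, its relative size does not depend on the eigenvalues, and it vanishes as $k$ grows.

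## 5. Examples

In both examples $X_1-\mu$ has independent standardized coordinates with uniformly bounded moments of each order, $d\to\infty$ and $d=o(n)$. Unless stated otherwise, $n_j=n$.

### 5.1. Squared norm example

Let $g(x)=\|x\|^2$. If $2n\|\mu\|^2/d\to\lambda<\infty$, the model is quadratic with $\sigma=(2d)^{1/2}/n$. Table 1 is calculated from Proposition 1.

Table 1. Limiting coverage of equal-tailed intervals of nominal level 0.90.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $J^*_{n,2n}$ |
|---|---|---|---|---|---|
| $\lambda=0$ | 0.996 | 0.973 | 0.957 | 0.947 | 0.900 |
| $\lambda=2$ | 0.966 | 0.927 | 0.915 | 0.909 | 0.812 |

If instead $n\|\mu\|^2/d\to\infty$, the conditions hold with linear $w$, and $\Pi_k=1$. Every sequence of means has a subsequence of one of these two kinds. Hence, by Corollary 2(i),

$$\limsup_{n\to\infty}\ \sup_{\mu}\big|\mathbb P\{\theta\le I_k(\alpha)\}-\alpha\big|=O\big(k^{-1/2}/\log k\big).$$

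The conventional iterated bootstrap thus serves the degenerate regime, the regular regime and the whole transition between them. The limit $J^*_{n,2n}$ does not. It has $\Pi_2=(3+\lambda)^2/\{(1+\lambda)(9+2\lambda)\}$, which is less than 1 for every $\lambda>0$.

### 5.2. Product example

Let $d=4N$ and $g(x)=\sum_{i=1}^Nx_{i1}x_{i2}x_{i3}x_{i4}$. For a constant $\eta\ge0$, take $\mu_{11}=\mu_{12}=\mu_{13}=(\eta N)^{1/6}n^{-1/2}$, and let all other means be zero. With $\sigma=N^{1/2}n^{-2}$, the conditions hold with $w(t)=\eta t+t^4$. By Corollary 3(ii), iteration succeeds if and only if $\eta\le5$.

The non-iterated bootstrap has $\Pi_1=(\eta+15)/(\eta+1)$. At $\eta=0$ it inflates the variance fifteen-fold, and iteration cures it. For large $\eta$ it is as close to consistent as we please, and iteration drives its coverage arbitrarily close to both 0 and 1.

## 6. Conclusion

In the high-dimensional models considered here, iteration can take over the task usually given to small resamples. Whether it does so depends on the zeros of $\psi$, and cannot be judged from the size of the initial error. These findings describe the mechanism and are not a recommendation for practice. The cost of nested resampling grows exponentially in $k$, and direct corrections such as that of Babu (1984) are much cheaper when the structure of the degeneracy is known.

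All our limits are taken first in $n$ and then in $k$, with exact bootstrap probabilities. We have not determined how fast $k$ may grow with $n$, or what replaces Proposition 2 when (C4) fails. Nor have we settled convergence as $k\to\infty$ when both the dimension and the nominal level are fixed; Section 4.3 covers only diffuse Hessians and the extreme short tail.

## Appendix

### A.1. Preliminary results

Consider a finite rooted tree of samples. The root $0$ is $\mathcal X$. Every other node $v$ is a resample of size $n_v$ from its parent, drawn independently given the parent, with $n_v/n\to a_v\in(0,\infty)$. Let $t_{v,n}$ be the sum of $n/n_u$ over the nodes $u$ on the path from $0$ to $v$, both ends included, and let $t_v$ be its limit. Write $u\wedge v$ for the last node common to the paths to $u$ and to $v$.

Let $W_{iv}$ be $n/n_v$ times the number of copies of $X_i$ in sample $v$. These weights are independent of $\mathcal X$, and

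$$S_v:=n^{1/2}(\bar X_v-\mu)=n^{-1/2}\sum_{i=1}^nW_{iv}(X_i-\mu).$$

Put $G_{uv}=n^{-1}\sum_iW_{iu}W_{iv}$.

**Lemma 2.** *For any nodes $v_1,\ldots,v_p$, we have $n^{-1}\sum_iW_{iv_1}\cdots W_{iv_p}=O_p(1)$. Also $G_{uv}=t_{u\wedge v,n}+O_p(n^{-1/2})$.*

**Proof.** Add the nodes one at a time, starting from $W_{i0}=1$. Let $v$ be the new node and $u$ its parent. Given the earlier weights, the labels $\iota_1,\ldots,\iota_{n_v}$ of the observations in $v$ are independent and take the value $i$ with probability $p_i=W_{iu}/n$.

Thus $n_vW_{iv}/n$ is conditionally binomial with mean $n_vW_{iu}/n$. By induction, each moment of $W_{iv}$ is bounded uniformly in $i$ and $n$. Hölder's inequality gives the first assertion.

For an earlier node $y$, $G_{vy}=n_v^{-1}\sum_lW_{\iota_ly}$ has conditional mean $G_{uy}$ and conditional variance at most $n_v^{-1}\sum_ip_iW_{iy}^2=O_p(n^{-1})$. Moreover $v\wedge y=u\wedge y$. Finally,

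$$G_{vv}=\frac n{n_v}+\frac n{n_v^2}\sum_{l\ne l'}\mathbf 1\{\iota_l=\iota_{l'}\}.$$

The last term has conditional mean $(1-n_v^{-1})G_{uu}$. Its conditional variance is at most $4n^2n_v^{-1}\sum p_i^3+2n^2n_v^{-2}\sum p_i^2=O_p(n^{-1})$. ∎

**Lemma 3.** *Under* (C1)–(C4), *the variables $\xi_v=P(S_v)-\tau t_{v,n}$ converge jointly to centred normal variables with covariances $w(t_{u\wedge v})$.*

**Proof.** Condition on the weights. The $S_v$ have mean zero, and the cross-covariance of $S_u$ and $S_v$ is $G_{uv}$ times the identity. For $p\ge3$, the joint cumulant tensor of $S_{v_1},\ldots,S_{v_p}$ is $n^{-p/2}\sum_iW_{iv_1}\cdots W_{iv_p}\,\kappa_p$. Its norm is $o_p(1)$, by Lemma 2 and (C1).

We use the formula of Leonov and Shiryaev (1959) for cumulants of products. It expresses the joint cumulant of $N$ variables $\langle A_{q_s},S_{v_s}^{\otimes q_s}\rangle$, $s=1,\ldots,N$, as a sum over those partitions of the $q_1+\cdots+q_N$ index positions which connect all $N$ tensors. Each term is the complete contraction of the $A_{q_s}$ with the cumulant tensors of the blocks. Partitions containing a singleton contribute zero.

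Represent any other term by a connected multigraph. It has one vertex for each $A_{q_s}$, one vertex for each block of size at least three, joined to the positions in that block, and one edge for each block of size two. Blocks of size two also contribute factors $G_{uv}=O_p(1)$. Remove loops by replacing the tensor concerned by the corresponding trace.

The contraction along a loopless multigraph is bounded by the product of the norms of its vertices. Indeed, merging two vertices by summing over all edges between them creates no loop, and by the Cauchy–Schwarz inequality the merged tensor has norm at most the product of the two norms.

By connectedness, a loop at $A_2$ occurs only when $N=1$. That term equals $\tau G_{vv}$, which is $\tau t_{v,n}+o_p(1)$ because $|\tau|\le d^{1/2}\|A_2\|=o(n^{1/2})$. Every other term containing a loop or a block of size at least three is $o_p(1)$, by (C4) and the preceding bounds. There remain the connected loopless multigraphs on the $A_{q_s}$ alone.

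For $N=1$ there are none. For $N=2$ they require $q_1=q_2=q$, and their total is

$$q!\,\|A_q\|^2G_{v_1v_2}^q\to w_q\,t_{v_1\wedge v_2}^q .$$

For $N\ge3$, some vertex $A_q$ has two distinct neighbours. It shares $l$ edges with one of them, say $A_{q'}$, where $1\le l<q$. Merging these two first gives a tensor of norm at most $\|A_q\|_{(l)}\|A_{q'}\|$, which tends to zero by (C3).

Hence all conditional joint cumulants of the $\xi_v$ converge in probability to those of the stated normal law. The method of moments, applied along almost surely convergent subsequences, completes the proof. ∎

### A.2. Proof of Lemma 1

Since $\mathbb E\|S_v\|^2=d\,\mathbb EG_{vv}=O(d)$, condition (C2) gives $\{g(\bar X_v)-\theta\}/\sigma=P(S_v)+o_p(1)$. Apply this to the chain $\mathcal X_0,\ldots,\mathcal X_j$, with $\xi_{-1}=t_{-1,n}=0$. As $t_{j,n}-t_{j-1,n}=n/n_j$, the terms in $\tau$ cancel exactly, and

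$$Y_j=(n_j/n)(\xi_j-\xi_{j-1})+o_p(1).$$

By Lemma 3, $Y_j$ converges in law to $N(0,\psi_j)$. This settles the case $j=0$.

For $j\ge1$ we use the two-copy argument of Hoeffding (1952). Adjoin a second resample of size $n_j$ from $\mathcal X_{j-1}$, giving a conditionally independent copy $Y_j'$ of $Y_j$. By Lemma 3, $(Y_j,Y_j')$ is asymptotically normal, and its limiting covariance is zero because all four covariances involved equal $w(t_{j-1})$. The first two moments of $\mathbb P(Y_j\le y\mid\mathcal F_{j-1})$ therefore converge to $\Phi(y\psi_j^{-1/2})$ and its square. This gives convergence in probability for each $y$, and monotonicity makes it uniform. ∎

### A.3. Proofs of Proposition 1 and Corollary 1

Define $C_{k,j}(\alpha)=n_j\{\hat\theta_j-I_{k,j}(\alpha)\}/(n\sigma)-\tau$. Then $\hat\theta_{j-1}\le I_{k,j}(\alpha)$ if and only if $Y_j\ge C_{k,j}(\alpha)$. Put

$$\Pi_{1,j}=\psi_{j+1}/\psi_j,\qquad \Pi_{k+1,j}=\Pi_{k,j}/\Pi_{k,j+1}.$$

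We claim that, for all $j\ge0$ and $\alpha\in(0,1)$,

$$C_{k,j}(\alpha)\to-z_\alpha(\psi_j\Pi_{k,j})^{1/2}\quad\text{in probability.}\tag{5}$$

For $k=1$, $C_{1,j}(\alpha)$ is the conditional $(1-\alpha)$ quantile of $Y_{j+1}$, so (5) follows from Lemma 1.

Suppose (5) holds for $k$. An event of vanishing probability has conditional probability $o_p(1)$, so Lemma 1 gives

$$\hat\pi_{k,j}(t)=\mathbb P\{Y_{j+1}\ge C_{k,j+1}(t)\mid\mathcal F_j\}\to\Phi(z_t\Pi_{k,j+1}^{1/2})$$

in probability. The limit is a continuous increasing bijection of $(0,1)$, whence $\hat\pi_{k,j}^{-1}(\alpha)\to\Phi(z_\alpha\Pi_{k,j+1}^{-1/2})$ in probability. As $C_{k,j}$ is monotone with a continuous limit, this random level may be substituted in (5). The result is (5) for $k+1$.

The recursion gives $\Pi_{k,0}=\Pi_k$. Part (i) now follows from (5) and Lemma 1 with $j=0$. For (ii), make the same substitution once, taking $C_{1,0}$ from the chain of sizes $(n,m)$ and $\hat\pi_{1,0}$ from the chain of sizes $(n,M,L)$.

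In a quadratic model, $V(t,t')=w_2(\lambda+t+t')/(t'-t)$. At $\lambda=0$ this gives

$$\Pi_\dagger=\frac{(1+2a)(1+2b)}{1+2c(1+b)}.$$

This proves Corollary 1(i), since for $b=a$ the condition reduces to $c=2a$. As functions of $\lambda$, both $\Pi_k$ and $\Pi_\dagger$ are rational. They have a pole at $\lambda=-1$, because $V(0,1)$ is the only factor with $t+t'=1$. This proves (ii). ∎

### A.4. Proof of Proposition 2

The argument is a variant of the classical analysis of high-order differences surveyed by Flajolet and Sedgewick (1995).

The function $\psi$ is entire of order at most one, and $\psi(0)\ne0$. By Hadamard's factorization theorem,

$$\psi(x)=e^{c_0+c_1x}\prod_\zeta(1-x/\zeta)e^{x/\zeta},$$

where $\zeta$ runs over the zeros. Differences of order $k\ge2$ annihilate linear functions of $j$. For such $k$, therefore,

$$\log\Pi_k=\sum_\zeta L_k(\zeta),\qquad L_k(\zeta)=-\sum_{j=0}^k(-1)^j\binom kj\log|j-\zeta| .$$

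This settles the case without zeros. Partial fractions give

$$B_k(x):=\sum_{j=0}^k\binom kj\frac{(-1)^j}{j-x}=\frac{k!}{(-x)(1-x)\cdots(k-x)} .$$

No zero lies in $[0,\infty)$. The function $s\mapsto L_k(\zeta-s)$ is thus smooth on $[0,\infty)$, has derivative $-\mathrm{Re}\,B_k(\zeta-s)$, and vanishes at infinity. Hence

$$L_k(\zeta)=\mathrm{Re}\int_0^\infty B_k(\zeta-s)\,ds.\tag{6}$$

The zeros have finitely many distinct real parts, and $\sum_\zeta(1+|\mathrm{Im}\,\zeta|)^{-2}<\infty$. The points $\zeta-s$, $s\ge0$, stay a positive distance from $[0,\infty)$. Fix an integer $K\ge2$ with $K>\rho$. Uniformly in $\zeta$, $s\ge0$ and $k>K$,

$$|B_k(\zeta-s)|\le|B_K(\zeta-s)|\prod_{j=K+1}^k\frac{j}{j-\mathrm{Re}\,\zeta+s}\le\frac{C\,k^{\mathrm{Re}\,\zeta-\min(s,1)}}{(1+|\mathrm{Im}\,\zeta|+s)^{3}} .\tag{7}$$

It follows that $|L_k(\zeta)|\le C(1+|\mathrm{Im}\,\zeta|)^{-2}k^{\mathrm{Re}\,\zeta}/\log k$, and that the range $s>1$ contributes $O(k^{\mathrm{Re}\,\zeta-1})$ to (6).

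By Gauss's product formula, $k^{-x}B_k(x)\to\Gamma(-x)$ locally uniformly off $[0,\infty)$. For each $\zeta$, then,

$$k^{-\zeta}\log k\int_0^1B_k(\zeta-s)\,ds=\int_0^1\{\Gamma(s-\zeta)+o(1)\}\,k^{-s}\log k\,ds\to\Gamma(-\zeta).$$

Summing over $\zeta$ by dominated convergence gives (3). The sum in (3) converges absolutely, by the bound (7), and it is real because non-real zeros occur in conjugate pairs.

If $\rho\le0$, (3) gives $\Pi_k\to1$, which proves (i).

Let $\rho>0$, and write the sum in (3) as $\Psi(\log k)$, where $\Psi(y)=\sum\Gamma(-\zeta)e^{iy\,\mathrm{Im}\,\zeta}$. This function is bounded and uniformly continuous. None of its frequencies is zero, since $\psi>0$ on $[0,\infty)$. Its average over $[0,T]$ therefore tends to zero as $T\to\infty$. The average of $\Psi^2$ has a positive limit, since $\Gamma$ has no zeros.

If $\limsup_{y\to\infty}\Psi(y)\le0$, the averages of $\max(\Psi,0)$, hence of $|\Psi|$, and hence of $\Psi^2$ would tend to zero, a contradiction. The same argument applies to $-\Psi$. Thus $\liminf\Psi<0<\limsup\Psi$, and this persists along $y=\log k$ because $\log(k+1)-\log k\to0$. By (3), $\liminf\Pi_k=0$ and $\limsup\Pi_k=\infty$. The limiting two-sided coverage is $2\Phi(z_{1-\alpha}\Pi_k^{1/2})-1$, so (ii) follows. ∎

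### A.5. Proofs of Corollaries 2–4

*Corollary* 2. For $a=1$ we have $\psi(x)=2w_2\{x+(1+\lambda)/2\}$. Inserting $\log y=\int_0^\infty(e^{-s}-e^{-ys})s^{-1}ds$ in (2) gives (4), which is decreasing in both $k$ and $\lambda$. The asymptotic formula is (3) with $\zeta=-1/2$.

For $a\ne1$,

$$\psi(x)=w_2\,\frac{1+a}{1-a}\,(1+\gamma a^x),\qquad\gamma=\frac{(1-a)\lambda-2a}{1+a}.$$

If $a>1$, then $\gamma<-1$ and $|\gamma|$ increases with $\lambda$. Expanding the logarithm gives

$$\log\Pi_k=\mathbf 1\{k=1\}\log a+\sum_{p\ge1}p^{-1}|\gamma|^{-p}(1-a^{-p})^k,$$

which completes (i). If $a<1$, then $\gamma>-1$ and $\rho=\log|\gamma|/\log(1/a)$. So $\rho\le0$ if and only if $\gamma\le1$, which is (ii).

*Corollary* 3. For (i), put $y=x+1/2$. Then $\psi=3w_3y^2+2w_2y+w_1+w_3/4$. A nonzero polynomial of degree at most two with nonnegative coefficients has no zero with $\mathrm{Re}\,y>0$.

For (ii),

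$$\psi(x)=4w_4x^3+(6w_4+3w_3)x^2+(4w_4+3w_3+2w_2)x+w(1).$$

By the Routh–Hurwitz criterion, a cubic $b_3x^3+b_2x^2+b_1x+b_0$ with positive coefficients has no zero in the open right half-plane if and only if $b_0b_3\le b_1b_2$.

For (iii), the zeros solve $t(x)=\omega t(x-1)$, where $\omega^r=1$ and $\omega\ne1$. If $a=1$ this implies $|x+1|=|x|$. If $a\ne1$ it reads $a^{-x}=a(1-\omega)/(1-a\omega)$. Since $|1-a\omega|^2=(1-a)^2+a|1-\omega|^2$, the sign of $|a^{-x}|-1$ is that of $(a-1)\{a|1-\omega|^2-(a-1)\}$. Hence $\mathrm{Re}\,x>0$ if and only if $|1-\omega|^2<1-a^{-1}$. The least value of $|1-\omega|^2$ is $4\sin^2(\pi/r)$.

*Corollary* 4. Suppose the assertion fails. For each $i$, take a counterexample with $\delta=1/i$, and take $A_2$ proportional to its Hessian with $2\|A_2\|^2=1$. Its error exceeds $\epsilon$ for arbitrarily large $n$. Choose such an $n=n(i)$, increasing with $i$, so large that the following are all at most $1/i$: the ratio $d/n$, the quantities $\|\kappa_p\|^2n^{2-p}$ for $3\le p\le i$, and the supremum in (C2) with $C=i$. Along this sequence (C1)–(C4) hold with $w(t)=t^2$, contradicting Proposition 1. ∎

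### A.6. Proof of Proposition 3

Let $Q(z)=z^T\nabla^2g(\mu)z/2$, $T_j=Q(S_j)$ and $T_{-1}=0$. For a standard normal vector $Z$, put $H(x;h)=\mathbb P\{Q(Z+h)\le x\}$ and $H(x)=H(x;0)$. The empirical moments of each $\mathcal X_j$ converge in probability to those of $F$. Taylor's theorem and the central limit theorem, uniformly over convex sets, give

$$R_j=T_j-T_{j-1}+o_p(1),\qquad\sup_x|\mathbb P(T_{j+1}\le x\mid\mathcal F_j)-H(x;S_j)|=o_p(1).\tag{8}$$

Since $Q$ is positive definite, for each $x>0$ and uniformly for bounded $h$,

$$H(xy;h)/H(y)\to x^{d/2}e^{-\|h\|^2/2}\quad\text{as }y\to0.\tag{9}$$

Define

$$c_{k,j}(y)=n\{\hat\theta_j-I_{k,j}(1-H(y))\},\qquad\Lambda_{k,j}(y)=\mathbb P\{R_{j+1}<c_{k,j+1}(y)\mid\mathcal F_j\}.$$

Then $\Lambda_{k,j}(y)=1-\hat\pi_{k,j}(1-H(y))$, so (1) and monotonicity give

$$
\begin{aligned}
\Lambda_{k,j}(y')>H(y)&\ \Rightarrow\ c_{k+1,j}(y)\le c_{k,j}(y'),\\
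\Lambda_{k,j}(y')<H(y)&\ \Rightarrow\ c_{k+1,j}(y)\ge c_{k,j}(y').
\end{aligned}\tag{10}
$$

We say that a statement holds *eventually* if, for each sufficiently small fixed $y>0$, its probability tends to one as $n\to\infty$.

*Step* 1. For each $k$ and $j$ there is $K$ such that, eventually, $T_j>K$ implies $c_{k,j}(y)\le0$.

It suffices to find $K$ such that $\mathbb P\{T_j>K,\ I_{k,j}(3/4)<\hat\theta_j\}\to0$. If there were none, we could select realizations of $\mathcal X_j$, along a sequence $n\to\infty$, with $T_j\to\infty$, with $I_{k,j}(3/4)<\hat\theta_j$, and with all empirical moments converging to those of $F$.

Regard their empirical distributions as populations. At their means the gradient of $g$ is of larger order than $n^{-1/2}$, while the Hessian is bounded nearby. After standardization, (C1)–(C4) therefore hold with $r=1$. Under these populations, $\hat G_j$ is the law of the root and $\hat\pi_{i,j}$ is the coverage function of $I_i$. Proposition 1 gives $\hat\pi_{i,j}(t)\to t$ for every $i$, so $I_{k,j}(3/4)=I_{1,j}(3/4+o(1))$. By Lemma 1 this exceeds $\hat\theta_j$ for large $n$, a contradiction.

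*Step* 2. We shall prove the following two statements for all $k\ge1$ and $j\ge0$.

(U$_k$) If $0\le s\le1$ and $\gamma>k(1-s)$, then eventually $T_j\ge sy$ implies $c_{k,j}(y)\le\gamma y$.

(L$_k$) If $0\le s<1$ and $\gamma<k(1-s)$, then eventually $T_j\le sy$ implies $c_{k,j}(y)\ge\gamma y$.

We first note a consequence. Let $0\le s\le1$, $s'=(k+s)/(k+1)$ and $0<x_1<s'<x_2$. Then $x_1-s<k(1-x_1)$ and $x_2-s>k(1-s')$. Apply (L$_k$) with $x_1$, and (U$_k$) with $s'$, in place of $s$. Together with (8), they show that for $j\ge-1$, eventually,

$$
\begin{aligned}
T_j\ge sy,\ T_{j+1}\le x_1y&\ \Rightarrow\ R_{j+1}<c_{k,j+1}(y),\\
T_j\le sy,\ T_{j+1}>x_2y&\ \Rightarrow\ R_{j+1}\ge c_{k,j+1}(y).
\end{aligned}\tag{11}
$$

For $j\ge0$ and small $y$ it follows that, up to $o_p(1)$ terms,

$$\Lambda_{k,j}(y)\ge H(x_1y;S_j)\ \text{ on }\{T_j\ge sy\},\qquad\Lambda_{k,j}(y)\le H(x_2y;S_j)\ \text{ on }\{T_j\le sy\}.\tag{12}$$

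*Step* 3. For $k=1$, $c_{1,j}(y)$ is the conditional $H(y)$ quantile of $R_{j+1}$. By (8) and (9), $\{c_{1,j}(y)+T_j\}/y$ is eventually as close to 1 as we wish on $\{T_j\le\delta\}$, if $\delta$ is small. It is eventually bounded by a constant on $\{T_j\le K\}$, so that $c_{1,j}(y)<0$ on $\{\delta<T_j\le K\}$. With Step 1, this proves (U$_1$) and (L$_1$).

Now assume (U$_k$) and (L$_k$). Put $b_0=1+(1-s)/k$, so that

$$(kb_0+s)/(k+1)=1,\qquad k(b_0-s)=(k+1)(1-s).$$

For (L$_{k+1}$), take $1<b<b_0$. Apply (12) with $by$ and $s/b$ in place of $y$ and $s$. Since $(kb+s)/(k+1)<1$, (9) shows that eventually $\Lambda_{k,j}(by)<H(y)$ on $\{T_j\le sy\}$. By (10) and (L$_k$), on that event $c_{k+1,j}(y)\ge c_{k,j}(by)\ge\gamma y$ for any $\gamma<k(b-s)$. Taking $b$ close to $b_0$ proves (L$_{k+1}$).

For (U$_{k+1}$), take $b>b_0$ close to $b_0$, and consider three ranges of $T_j$.

- On $\{sy\le T_j\le\delta\}$, with $\delta$ small enough, (9) and (12) give $\Lambda_{k,j}(by)>H(y)$ eventually. By (10) and (U$_k$), $c_{k+1,j}(y)\le\gamma y$ for any $\gamma>k(b-s)$.
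- On $\{\delta<T_j\le K\}$, (9) and (12) with $s=0$ give $\Lambda_{k,j}(b'y)>H(y)$ eventually, for a large constant $b'$. Here $T_j\ge b'y$ for small $y$. So (10) and (U$_k$) with $s=1$ give $c_{k+1,j}(y)\le\gamma y$ for any $\gamma>0$.
- On $\{T_j>K\}$, Step 1 applies.

This completes the induction.

*Step* 4. Take $\beta=H(y)$, and use (11) with $j=-1$ and $s=0$. The event $\{\theta>I_k(1-\beta)\}$ is $\{R_0<c_{k,0}(y)\}$. Eventually it contains $\{T_0\le x_1y\}$ and is contained in $\{T_0\le x_2y\}$, for any $x_1<k/(k+1)<x_2$. The probabilities of these two events tend to $H(x_1y)$ and $H(x_2y)$. Divide by $H(y)$, let $y\to0$ using (9), and then let $x_1$ and $x_2$ tend to $k/(k+1)$. ∎
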